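# Recovering Barron Sources in Elliptic Equations from Random Values and Gradients: Lower Bounds and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately the source in $-\Delta u+Vu=f$ can be recovered in $L^2$ from values and gradients of $u$ at $m$ independent uniform points of a bounded Lipschitz domain in $\mathbb R^d$. The solution is assumed to lie in the unit ball of the Barron space $\mathcal B^{s+2}$ with $s\ge1$. If the data are exact and one draw of the points must serve for all sources, the optimal error is $m^{-s/d-\gamma}$, where $\gamma=1/2$ for $d\le2$, $\gamma=s/(2s+1)$ for $d=3$, and $\gamma=s/(2s+2)$ for $d\ge4$. The three cases come from accidentally close pairs of sensors. For $d\le3$ these pairs make random sensors polynomially better than every well-separated arrangement. For $d\ge3$ we also find the optimal error at every level $\delta\le1$ of bounded noise. If instead the source and the noise are fixed before the points are drawn, the minimax error is $\delta^{s/(s+1)}+m^{-s/d-1/2}$ in every dimension.

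**AMS subject classifications:** 65N21, 65N15, 41A25, 41A63

**Key words:** Inverse source problem, Barron space, stability estimate, lower bound, Hermite interpolation.

## 1. Introduction

In gravimetry and groundwater modelling, a source has to be inferred from finitely many measurements of a potential and its gradient. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $V\in L^\infty(\Omega)$ satisfy $V\ge V_0>0$, and let $u^\dagger$ solve

$$
\mathcal Au^\dagger:=-\Delta u^\dagger+Vu^\dagger=f^\dagger\ \text{ in }\Omega,\qquad \partial_nu^\dagger=g\ \text{ on }\partial\Omega. \tag{1.1}
$$

Given $V$ and $g$, the task is to recover $f^\dagger$ from the values of

$$
y^\delta=u^\dagger+\xi,\qquad z^\delta=\nabla u^\dagger+\zeta \tag{1.2}
$$

on a set $X=\{x_1,\dots,x_m\}$ of independent uniform points in $\Omega$. The noise terms $\xi,\zeta_1,\dots,\zeta_d$ are measurable functions bounded by a known $\delta\in[0,1]$.

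Duan, Jiao, Yang and Zhang [6] analysed a Tikhonov-regularized physics-informed neural network for this model. They prove a stability estimate for the population risk and pass to the sample through uniform deviation bounds. For $(u^\dagger,f^\dagger)\in H^{\alpha+2}\times H^{\alpha+1}$, they obtain the source error $\delta^{1/2}$, up to logarithms, from a sample size that grows faster than $\delta^{-4}$; see also the survey [9]. Their Remark 3.7 relates the high-regularity regime, in which the curse of dimensionality weakens, to the Barron class [3]. They give no lower bounds.

The closest sharp result is due to Voigtlaender [17]. On a cube, $m$ optimally placed samples of a function in the unit ball of $\mathcal B^s$ determine it in $L^2$ to accuracy $m^{-1/2-s/d}$, up to logarithms; see also [8]. For Sobolev classes and $L^q$ errors, independent points lose at most a logarithm against optimal ones [10, 11]. Adcock and Sui [1] use gradient samples to obtain $H^1$-type bounds for a fixed function. Alberti et al. [2] prove compressed sensing bounds for sparse sources from random values of the solution.

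Recovering $f^\dagger$ requires one more derivative than (1.2) measures, and these works do not determine the cost of that derivative. Two questions arise:

1. What is the best stability estimate that holds on the sample, simultaneously for all Barron sources?
2. How many observations are necessary and sufficient to reach the accuracy permitted by the noise?

### 1.1. Contributions

We assume that $u^\dagger$ lies in the unit ball of $\mathcal B^{s+2}$ with $s\ge1$. All rates below are up to logarithms, for fixed $d$.

1. We determine the optimal uniform error for exact data in every dimension, and for all $\delta\in[0,1]$ when $d\ge3$. The exponent takes three different forms, for $d\le2$, $d=3$ and $d\ge4$. For $s=1$ and exact data it tends to $1/4$ as $d\to\infty$, rather than to the Monte Carlo exponent $1/2$.
2. We show that, for exact data and $d\le3$, independent sensors are polynomially better than any sensors whose mutual distances are at least a constant times $m^{-1/d}$.
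3. We determine the minimax error for a source and noise fixed in advance. For $s=1$, the accuracy $\delta^{1/2}$ is optimal. Reaching it takes $\delta^{-d/(d+2)}$ observations for a fixed source, and $\delta^{-2d/(d+4)}$ observations for all sources at once when $d\ge3$.

The main lower bound hides a plane wave from all sensors by subtracting a smooth Hermite interpolant. The difficulty is to bound this interpolant sharply in spite of the nearly degenerate clusters that occur in a random point set.

### 1.2. Preliminaries and notations

**Definition 1.1** (Barron Space). For $\sigma\ge0$, let $\|u\|_{\mathcal B^\sigma}$ be the infimum of $\int(1+|\omega|)^\sigma\,d|\mu|(\omega)$ over all complex measures $\mu$ such that $u(x)=\int e^{\mathrm i\omega\cdot x}d\mu(\omega)$ on $\Omega$. We say that such a measure represents $u$. Fix $s\ge1$, and let $\mathcal K$ be the set of real functions with $\|u\|_{\mathcal B^{s+2}}\le1$.

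The set $\mathcal K$ is convex, symmetric and compact in $C^2(\overline\Omega)$. If $V\in\mathcal B^s$, its sources $\mathcal Au$ form a bounded subset of $\mathcal B^s$. We only need $V\in L^\infty$.

Constants $c,C>0$ may depend on $d,s,\Omega,V$, and $m$ is always larger than such a constant. Put

$$
L=\log m,\qquad h=m^{-1/d},\qquad \varepsilon=m^{-1/2}h^{s+1}.
$$

We write $A\lesssim B$ for $A\le L^CB$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. A dyadic number is an integer power of two. Fix an integer $k>s+2+d/2$ and a real cutoff $\psi\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$.

For $w=\int e^{\mathrm i\omega\cdot x}\widehat w(\omega)\,d\omega$ on $\mathbb R^d$, put $[w]=\int(1+|\omega|)^{s+2}|\widehat w|$. Then $[w_1w_2]\le[w_1][w_2]$, and the Cauchy–Schwarz inequality gives

$$
[w(\cdot/\ell)]\le C\ell^{-s-2}\|w\|_{H^k(\mathbb R^d)},\qquad 0<\ell\le1. \tag{1.3}
$$

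For $v\in C_c^\infty(\Omega)$, integration by parts gives $V_0\|v\|_2\le\|\mathcal Av\|_2$. Hence

$$
\|\Delta v\|_2\le C\|\mathcal Av\|_2. \tag{1.4}
$$

Section 2 defines the two notions of optimal error. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open. Two sampling lemmas are proved in Appendix A.

## 2. Reconstruction Methods

A reconstruction $\widehat f$ is any function of $V,g,\delta,X$ and the data on $X$. Define

$$
\mathcal E_X(\delta)=\inf_{\widehat f}\ \sup_{u^\dagger\in\mathcal K,\ \xi,\zeta}\|\widehat f-f^\dagger\|_2,
\qquad
\mathcal M_m(\delta)=\inf_{\widehat f}\ \sup_{u^\dagger\in\mathcal K,\ \xi,\zeta}\mathbb E\|\widehat f-f^\dagger\|_2,
$$

where the second infimum is over measurable reconstructions. The *uniform error* $\mathcal E_X$ describes sensors that are installed once and must work for every source. The *minimax error* $\mathcal M_m$ describes a source and noise fixed before $X$ is drawn, as in the statements of [6].

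The *consistent reconstruction* chooses any $\widehat u\in\mathcal K$ that matches every datum to within $\delta$, and returns $\mathcal A\widehat u$. Let

$$
\mathcal K_X(\delta)=\{v\in\mathcal K:\ |v(x_i)|\le\delta,\ |\partial_jv(x_i)|\le\delta\ \text{ for all } i,j\}.
$$

The following standard principle of optimal recovery [12] identifies the uniform error with a modulus of stability.

**Lemma 2.1** (Stability on the Sample). *For every $X$,*

$$
\sup_{v\in\mathcal K_X(\delta)\cap C_c^\infty(\Omega)}\|\mathcal Av\|_2\ \le\ \mathcal E_X(\delta)\ \le\ 2\sup_{v\in\mathcal K_X(\delta)}\|\mathcal Av\|_2 .
$$

*The consistent reconstruction satisfies the upper bound.*

Indeed, for $v$ as on the left, both $v$ and $-v$ have zero flux and can produce zero data. For the upper bound, note that $(\widehat u-u^\dagger)/2\in\mathcal K_X(\delta)$.

## 3. Convergence Analysis

### 3.1. Uniform rates

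For $d\ge3$, define

$$
\Phi_m(\delta)=\big(\delta+\varepsilon\sqrt\rho\big)^{s/(s+1)},\qquad
\rho=\begin{cases}\min\Big\{1,\ \max\big\{m^{-1/(2s+1)},\ (\delta/(h\varepsilon))^{2/3}\big\}\Big\},&d=3,\\[1mm] 1,&d\ge4.\end{cases}
$$

For $d\le2$, define $\Phi_m(0)=m^{-1/2-s/d}$.

**Theorem 3.1** (Optimal Uniform Error). *Let $s\ge1$, and let $X$ consist of $m$ independent uniform points in $\Omega$. With probability at least $1-C/\log m$,*

$$
L^{-C}\,\Phi_m(\delta)\le\mathcal E_X(\delta)\le L^C\,\Phi_m(\delta).
$$

*This holds simultaneously for all $\delta\in[0,1]$ if $d\ge3$, and for $\delta=0$ if $d\le2$. The consistent reconstruction satisfies the upper bound with probability at least $1-e^{-L^2}$. For exact data,*

$$
\Phi_m(0)=m^{-s/d}\times\begin{cases}m^{-1/2},&d\le2,\\ m^{-s/(2s+1)},&d=3,\\ m^{-s/(2s+2)},&d\ge4.\end{cases}
$$

**Remark 3.1** (Why Dimensions Two and Four Are Critical). Two sensors measure the trapezoidal defect

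$$
Tv(x,x')=v(x')-v(x)-\tfrac12(x'-x)\cdot\big(\nabla v(x)+\nabla v(x')\big), \tag{3.1}
$$

which vanishes on quadratic polynomials. For sensors at distance $\varrho h$, it suppresses frequencies below $1/h$ by a factor $\varrho^2$ relative to a gradient measurement. There are only about $m\varrho^d$ such pairs, which costs a factor $\varrho^{-d/2}$. The net factor $\varrho^{2-d/2}$ is a gain exactly when $d<4$. It pays for the whole missing derivative exactly when $d\le2$.

**Remark 3.2** (Four Noise Regimes in Three Dimensions). For $d=3$, the error stays at its noise-free order until $\delta=h\varepsilon m^{-3/(4s+2)}$. It then grows like $(\varepsilon^2\delta/h)^{s/(3s+3)}$ until $\delta=h\varepsilon$. It has the constant order $\varepsilon^{s/(s+1)}$ for $h\varepsilon\le\delta\le\varepsilon$, and the order $\delta^{s/(s+1)}$ thereafter.

**Proposition 3.1** (Separated Sensors). *Let $d\ge1$, $s\ge1$ and $0<c_0\le1$. If the points of $X$ have mutual distances at least $c_0m^{-1/d}$, then*

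$$
\mathcal E_X(0)\ge c\,m^{-s/d-s/(2s+2)},
$$

*where $c$ also depends on $c_0$.*

For $d\le3$ and exact data, grids and all other separated arrangements are therefore polynomially worse than independent points.

### 3.2. A fixed source and the number of observations

**Theorem 3.2** (Minimax Error). *For $d\ge1$, $s\ge1$ and $\delta\in[0,1]$,*

$$
c\big(\delta^{s/(s+1)}+m^{-1/2-s/d}\big)\le\mathcal M_m(\delta)\le L^C\big(\delta^{s/(s+1)}+m^{-1/2-s/d}\big).
$$

For exact data, the two notions of error thus differ by a power of $m$ exactly when $d\ge3$.

**Corollary 3.1** (Number of Observations). *Let $s\ge1$, $\beta>0$, $m=\lceil\delta^{-\beta}\rceil$ and $\delta\to0$.*

*(i) For $d\ge3$, we have $\mathcal E_X(\delta)=\delta^{s/(s+1)+o(1)}$ with probability tending to one if and only if $\beta\ge 2d/(d+2s+2)$.*

*(ii) For $d\ge1$, we have $\mathcal M_m(\delta)=\delta^{s/(s+1)+o(1)}$ if and only if $\beta\ge 2ds/\big((s+1)(d+2s)\big)$.*

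**Remark 3.3** (Comparison with [6]). If $\alpha>s+d/2$, then $H^{\alpha+2}(\Omega)$ embeds in $\mathcal B^{s+2}$. For $\alpha>1+d/2$, our upper bounds therefore apply after rescaling under the hypotheses of [6, Corollary 3.2]. They give the accuracy $\delta^{1/2}$, up to logarithms, with a sample exponent below one for a fixed source and below two uniformly. The exponent in [6] exceeds four. Our reconstructions are different from the network estimator of [6], and our lower bounds concern the Barron ball rather than the smaller Sobolev ball.

**Remark 3.4** (What a Small Empirical Risk Can Certify). Let $V$ be constant, let $u^\dagger=0$, and let the data be exact. With high probability, the proof of Theorem 3.1 gives $v\in\mathcal K_X(0)\cap C_c^\infty(\Omega)$ with $\|\mathcal Av\|_2\gtrsim\Phi_m(0)$. For the pair $(v,\mathcal Av)$, the data, interior and boundary terms of the empirical risk in [6] all vanish. Its penalty is $O(\lambda)$, where $\lambda$ is the regularization parameter. So a Barron bound together with an empirical risk of order $\lambda$ cannot certify a better rate than $\Phi_m(0)$.

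## 4. Proofs of Lemmas and Theorems

### 4.1. Proof of the upper bound in Theorem 3.1

We use one-sided kernels, as in the extension theory of Calderón and Rychkov [15]. Since $\Omega$ is Lipschitz, there are finitely many real $\chi_l\in C_c^\infty(\mathbb R^d)$ with $\sum_l\chi_l=1$ on $\Omega$, and open balls $D_l\subset B(0,1)$, such that

$$
x+tD_l\subset\Omega\qquad\text{for } x\in\Omega_l:=\Omega\cap\operatorname{supp}\chi_l,\quad 0<t\le1 .
$$

Choose real $\phi_l\in C_c^\infty(D_l)$ with integral one and vanishing moments of orders $1,\dots,k$. For functions $G$ and vector fields $F$ on $\Omega$, set

$$
Q_tG(x)=\sum_l\chi_l(x)\!\int\! G(x+ty)\phi_l(y)\,dy,\qquad
R_tF(x)=-\frac1t\sum_l\chi_l(x)\!\int\! F(x+ty)\cdot\nabla\phi_l(y)\,dy .
$$

Then $Q_t\Delta v=R_t\nabla v$, and $\|R_tF\|_p\le Ct^{-1}\|F\|_p$ for $1\le p\le\infty$.

Let $\|G\|_{(t)}$ be the infimum of $\int(1+t|\omega|)^2d|\mu|$ over the measures representing $G$. Let $Y_r$ be the set of pairs $(x,x')$ with $|x-x'|\le r$ whose connecting segment lies in $\Omega$. For $r\le h$ we have $cr^d\le|Y_r|\le Cr^d$. With $T$ as in (3.1), put

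$$
\Theta(r)=\frac1r\Big(\frac1{|Y_r|}\iint_{Y_r}|Tv|^2\Big)^{1/2}.
$$

**Lemma 4.1.** *Let $v\in\mathcal K$, $G\in\{v,\partial_1v,\dots,\partial_dv\}$ and $0<t\le1/2$. Then*

$$
\|G\|_{(t)}\le C\big(t^{-d/2}\|G\|_2+t^{s+1}\big), \tag{4.1}
$$

$$
\|\Delta v-Q_t\Delta v\|_\infty+\|(Q_t-Q_{2t})\Delta v\|_{(t)}\le Ct^s, \tag{4.2}
$$

$$
\|(Q_t-Q_{r/2})\Delta v\|_2\le Ct^{-1}\Theta(r)\qquad\text{if } 2t\le r\le h. \tag{4.3}
$$

*Proof.* Multiplication by $\chi_l$ is bounded in $\|\cdot\|_{(t)}$, uniformly for $t\le1$. Integration against $\phi_l$ has the Fourier multiplier $\mathfrak m_l(t\omega)$, where $\mathfrak m_l$ is a Schwartz function with $|1-\mathfrak m_l(\omega)|\le C\min\{1,|\omega|^{k+1}\}$.

Extend $G$ by zero. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|Q_tG\|_{(t)}\le Ct^{-d/2}\|G\|_2$. Since $s\ge1$, we also have $(1+|\omega|)^2|1-\mathfrak m_l(\omega)|\le C|\omega|^{s+1}$. As $\|G\|_{\mathcal B^{s+1}}\le1$, this gives $\|G-Q_tG\|_{(t)}\le Ct^{s+1}$ and proves (4.1). Similarly, (4.2) follows from $\|\Delta v\|_{\mathcal B^s}\le1$ and

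$$
|1-\mathfrak m_l(\omega)|+(1+|\omega|)^2|\mathfrak m_l(\omega)-\mathfrak m_l(2\omega)|\le C|\omega|^s .
$$

For (4.3), fix $l$ and choose $\vartheta\in C_c^\infty(D_l)^d$ with $\int\vartheta=0$ and $\int y\,\vartheta(y)^{\mathsf T}dy=I$. For $x\in\Omega_l$, put

$$
H_x(x')=-\frac4r\int Tv\big(x',x+\tfrac r2y\big)\,\vartheta(y)\,dy .
$$

Substituting (3.1) shows that $H_x(x')=\nabla v(x')+A_x(x')$, where $A_x$ is an affine vector field. For $t'\in\{t,r/2\}$ it follows that

$$
\int\Delta v(x+t'y')\phi_l(y')\,dy'=-\frac1{t'}\int H_x(x+t'y')\cdot\nabla\phi_l(y')\,dy'-\operatorname{div}A_x .
$$

The last term is the same for both values of $t'$, so it cancels in $(Q_t-Q_{r/2})\Delta v$.

The set $x+\bigcup_{0<\tau\le1}\tau D_l$ is convex and contained in $\Omega$. Hence $(x+t'y',x+\frac r2y)\in Y_r$ for $y,y'\in D_l$. For fixed $y'$, changing variables from $(x,y)$ to this pair gives

$$
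\int_{\Omega_l}|H_x(x+t'y')|^2dx\le Cr^{-2-d}\iint_{Y_r}|Tv|^2\le C\Theta(r)^2 .
$$

Minkowski's inequality now yields (4.3). $\square$

We next discretize the frequencies. Let $\Gamma=\{\omega\in m^{-5}\mathbb Z^d:|\omega|\le m^5\}$. Given a real $G$ and $t\ge m^{-2}/2$, take a nearly optimal representing measure, discard the frequencies with $|\omega|>m^5$, and round the coordinates of the others towards zero. This gives $\widetilde G=\operatorname{Re}\sum_{\omega\in\Gamma}c_\omega e^{\mathrm i\omega\cdot x}$ with

$$
\sum_\omega(1+t|\omega|)^2|c_\omega|\le2\|G\|_{(t)},\qquad \|G-\widetilde G\|_\infty\le Cm^{-5}\|G\|_{(t)}. \tag{4.4}
$$

**Lemma 4.2.** *With probability at least $1-e^{-L^2}$, the following bounds hold for all $\delta\ge0$, all $v\in\mathcal K_X(\delta)$ and all dyadic $\varrho\in[1/m,1]$:*

$$
\|v\|_{H^1(\Omega)}\lesssim\delta+\varepsilon,\qquad \|\partial_jv\|_\infty\le\|\partial_jv\|_{(h)}\lesssim\sqrt m\,(\delta+\varepsilon), \tag{4.5}
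$$

$$
\Theta(\varrho h)\lesssim\frac{\delta}{\varrho h}+(\delta+\varepsilon)\varrho^{2-d/2}. \tag{4.6}
$$

*Proof.* Apply Lemma A.1 with $Z=X$ and $n=m$ to the sines and cosines with frequencies in $\Gamma$. Let $G\in\{v,\partial_1v,\dots,\partial_dv\}$ and $h\le t\le1/2$. By (4.4) and (4.1),

$$
\|G\|_2\le L^{C_1}\big(\delta+m^{-1/2}t^{-d/2}\|G\|_2+m^{-1/2}t^{s+1}\big).
$$

For $t=(2L^{C_1})^{2/d}h$, the middle term can be absorbed on the left. This proves the first bound in (4.5). The second follows from (4.1) with $t=h$.

Now let $r=\varrho h$. On $Y_r$ we have $Tv=\sum_j(x'-x)_j\,\mathcal T[\partial_jv]$, where

$$
\mathcal T[G]=\int_0^1G\big(x+\tau(x'-x)\big)d\tau-\tfrac12\big(G(x)+G(x')\big).
$$

Moreover, $|\mathcal T[G]|\le2\|G\|_\infty$ and $|\mathcal T[e^{\mathrm i\omega\cdot x}]|\le r^2|\omega|^2$. Take as dictionary the real and imaginary parts of

$$
\frac{(x'-x)_j\,\mathcal T[e^{\mathrm i\omega\cdot x}]}{r^3|\omega|^2},\qquad \omega\in\Gamma\setminus\{0\},\quad 1\le j\le d .
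$$

These functions are bounded by one. Put $B=\max_j\|\partial_jv\|_{(h)}$. By (4.4), the function $Tv/r$ is uniformly within $Cm^{-5}B$ of a combination of them whose coefficients have $\ell^1$-norm at most $C\varrho^2B$.

Let $Z$ be the set of pairs of sensors that belong to $Y_r$. Then $|Tv|\le C\delta$ on $Z$. By Lemma A.2, we may apply Lemma A.1 on $Y_r$ with $n=cm\varrho^d$. This gives

$$
\Theta(r)\lesssim\delta/r+B\big(m^{-1/2}\varrho^{2-d/2}+m^{-5}\big),
$$

which implies (4.6). We used Lemma A.1 only $O(L)$ times, so the probability bound follows. $\square$

Work on the event of Lemma 4.2, and let $v\in\mathcal K_X(\delta)$. By (4.2) and (4.5), $\|\mathcal Av\|_2\lesssim t^s+(\delta+\varepsilon)/t$. Choosing $t=\frac14(\delta+\varepsilon)^{1/(s+1)}$ gives, in every dimension,

$$
\|\mathcal Av\|_2\lesssim(\delta+\varepsilon)^{s/(s+1)}. \tag{4.7}
$$

This settles the cases with $\rho=1$.

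For the other cases, let $\varrho_0\in[1/m,1]$ be dyadic and let $t\le\varrho_0h/2$. Telescope from $Q_t$ through $Q_{\varrho_0h/2},Q_{\varrho_0h},\dots$ to $Q_{h/2}$. Lemma 4.1 gives

$$
\|\mathcal Av\|_2\lesssim t^s+\frac{\Theta(\varrho_0h)}t+\sum_{\substack{\varrho_0<\varrho\le1\\ \varrho\text{ dyadic}}}\frac{\Theta(\varrho h)}{\varrho h}+\frac{\delta+\varepsilon}h. \tag{4.8}
$$

Suppose that $d\le2$ and $\delta=0$. Then $\Theta(\varrho h)\lesssim\varepsilon\varrho$. Taking $\varrho_0<2/m$ and $t=\varrho_0h/2$ yields $\|\mathcal Av\|_2\lesssim\varepsilon/h=\Phi_m(0)$.

Suppose that $d=3$ and $\rho<1$. Then $\delta\le h\varepsilon\rho^{3/2}$, so (4.6) gives $\Theta(\varrho h)\lesssim\varepsilon\sqrt\varrho$ for dyadic $\varrho\in[\rho,1]$. Take $\varrho_0\in[\rho,2\rho)$ and $t=\frac12(\varepsilon\sqrt\rho)^{1/(s+1)}$. The inequality $t\le\rho h/2$ is equivalent to $\rho\ge m^{-1/(2s+1)}$, which holds by definition. Thus (4.8) gives

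$$
\|\mathcal Av\|_2\lesssim t^s+\varepsilon\sqrt\rho/t\lesssim\Phi_m(\delta).
$$

Lemma 2.1 completes the proof of the upper bound. $\square$

### 4.2. Hermite interpolation at random points

Let $e_1$ be the first coordinate vector, and put $E(y)=e^{\mathrm i e_1\cdot y}$. Functions in this subsection may be complex, and dot products are bilinear.

**Proposition 4.1.** *Let $d\ge3$, $\ell=(mL^2)^{-1/d}$ and $y_i=x_i/\ell$. With probability at least $1-C/L$, the following statements hold for every integer $\kappa\ge1$.*

*(a) Some $w\in C_c^\infty(\mathbb R^d)$ has the same value and gradient as $E^\kappa/\kappa$ at every $y_i$, and satisfies*

$$
\|w\|_{H^k}^2\lesssim m\kappa\quad\text{if } d=3,\qquad \|w\|_{H^k}^2\lesssim m\quad\text{if } d\ge4 .
$$

*(b) If $d=3$, then for every $\rho\in(0,1]$ some $w\in C_c^\infty(\mathbb R^3)$ satisfies $\nabla w=\nabla E^\kappa/\kappa$ and $|w|\le\rho$ at every $y_i$, and $\|w\|_{H^k}^2\lesssim m/\rho$.*

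*Proof.* **Step 1. Lagrange functions.** Fix $i$. Let $a_1,\dots,a_n$ be the offsets from $y_i$ of the other points in $B(y_i,1)$, ordered so that $r_j=|a_j|$ increases. Put $r_j=1$ for $j>n$. For $2\le j\le n$, let $\theta_j$ be the sine of the angle between $a_{j-1}$ and $a_j$, and put $\gamma_j=\min\{1,r_j/\theta_j\}$. We measure polynomials in the submultiplicative $C^k$-norm $\sum_{|\alpha|\le k}\sup_{B(0,1)}|\partial^\alpha p|/\alpha!$.

The affine function $q_j(a)=1-a\cdot a_j/r_j^2$ equals one at $0$, vanishes at $a_j$, and has gradient of length $1/r_j$.

If $\theta_j>r_j$, one affine function removes two neighbours more cheaply. Let $e$ be the unit vector along the component of $a_j$ orthogonal to $a_{j-1}$. The function

$$
q_{j-1}(a)-q_{j-1}(a_j)\,\frac{a\cdot e}{r_j\theta_j}
$$

equals one at $0$ and vanishes at $a_{j-1}$ and $a_j$. Since $|q_{j-1}(a_j)|\le2r_j/r_{j-1}$, its gradient has length at most $3/(r_{j-1}\theta_j)$. If $\theta_j\le r_j$, use $q_{j-1}q_j$ instead. In both cases, the factor for the pair $(j-1,j)$ has norm at most $C\gamma_j/(r_{j-1}r_j)$.

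Group the neighbours either as $(1,2),(3,4),\dots$ or as $(2,3),(4,5),\dots$. Multiply the corresponding factors, using $q_j$ for each unpaired index. The smaller of the two resulting bounds is at most their geometric mean. Multiplying the better product by $\psi$ and translating it to $y_i$ gives a function $p_i$, supported in $B(y_i,1)$, that equals one at $y_i$ and vanishes at all other points. It satisfies

$$
\|p_i\|_{C^k}\le\Lambda_i:=C^{n+1}\prod_{j=1}^nr_j^{-1}\prod_{j=2}^n\gamma_j^{1/2}.
$$

The same construction with $a_1$ omitted gives $\widetilde p_i$. This function equals one at $y_i$ and vanishes at all other points, except possibly the nearest one. It satisfies

$$
\|\widetilde p_i\|_{C^k}\le\widetilde\Lambda_i:=C^{n+1}\prod_{j=2}^nr_j^{-1}\prod_{j=3}^n\gamma_j^{1/2}.
$$

On $B(y_i,1/2)$, the function $\widetilde p_i$ is a product of at most $n$ affine functions. Each equals one at $y_i$ and has gradient of length at most $3/(r_2r_3)$.

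**Step 2. A moment bound.** Put

$$
\tau_i=\frac{r_1}{r_2r_3},\qquad
M_i=\begin{cases}\tau_i\Lambda_i^4+r_1^{-2}\widetilde\Lambda_i^4,&d=3,\\ \Lambda_i^4,&d\ge4.\end{cases}
$$

Restrict to configurations with $r_1\ge m^{-3}$. For a uniform direction in $\mathbb R^3$ we have $\Pr(\theta_j\le t)\le t^2$. The average of $\gamma_j^2$ over the direction of $a_j$ is therefore at most

$$
\int_0^1\min\{1,r_j^2/t\}\,dt\le CLr_j^2 .
$$

Integrate over the directions of $a_n,a_{n-1},\dots$ in turn. For $d=3$, the angular average of $M_i$ is at most

$$
C(CL)^n\Big(\frac{r_1}{r_2r_3}\,r_1^{-4}\prod_{j\ge2}r_j^{-2}+r_1^{-2}r_2^{-4}\prod_{j\ge3}r_j^{-2}\Big)\le C(CL)^n\prod_{j=1}^nr_j^{-d}.
$$

For $d\ge4$, the final bound follows directly from $\gamma_j\le1$. Its integral over $m^{-3}\le|a_j|<1$, $1\le j\le n$, is at most $C(CL^2)^n$.

Given $y_i$, the other points are independent with density at most $C/(mL^2)$. Hence

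$$
\mathbb E\big[M_i\mathbf 1_{\{r_1\ge m^{-3}\}}\big]\le C\sum_{n\ge0}\binom mn\Big(\frac C{mL^2}\Big)^n(CL^2)^n\le C .
$$

The probability that two points are closer than $m^{-3}$ is at most $1/m$. The probability that some point has at least $L$ others within distance two is at most $m(C/L^2)^L\le1/m$. By Markov's inequality, with probability at least $1-C/L$ neither event occurs and

$$
\sum_iM_i\le mL. \tag{4.9}
$$

We work on this event from now on. The balls $B(y_i,1)$ overlap at most $L+1$ times. So functions $w_i$ supported in these balls satisfy

$$
\Big\|\sum_iw_i\Big\|_{W^{k,p}}^p\lesssim\sum_i\|w_i\|_{C^k}^p,\qquad p=2,4. \tag{4.10}
$$

**Step 3. Tight pairs.** Let $d=3$. Call $y_i$ *tight* if $\tau_i\le1/(100L)$. In that case $r_1\le r_2/100$, so $y_i$ and its nearest neighbour $y_{i'}$ are mutual nearest neighbours. The values of $r_2$ and $r_3$ at these two points differ by at most $r_1$, and therefore

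$$
r_1\le\tau_i\le2\tau_{i'}.
$$

Distinct unordered pairs obtained in this way are disjoint. At $y_{i'}$, each affine factor of $\widetilde p_i$ is within $3\tau_i$ of one. It follows that

$$
|\widetilde p_i(y_{i'})-1|\le6L\tau_i\le0.06,\qquad r_1\frac{|\nabla\widetilde p_i(y_{i'})|}{\widetilde p_i(y_{i'})}\le0.06. \tag{4.11}
$$

**Step 4. Interpolating values.** For each integer $0\le\nu\le\kappa$, we construct $P_\nu$ that agrees with $E^\nu$ at all $y_i$ and satisfies

$$
\|P_\nu\|_{W^{k,4}}^4\lesssim m\kappa\quad\text{if } d=3,\qquad \|P_\nu\|_{W^{k,4}}^4\lesssim m\quad\text{if } d\ge4. \tag{4.12}
$$

For $d\ge4$, take $P_\nu=\sum_iE^\nu(y_i)p_i$ and use (4.9) and (4.10).

For $d=3$, keep the terms of this sum that belong to points outside the tight pairs. For these points, $\Lambda_i^4\le100LM_i$. For each tight pair, choose a tight member $y_i$ and replace the two terms of the pair by

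$$
E^\nu(y_i)\,\widetilde p_i+b\,p_{i'},\qquad b=E^\nu(y_{i'})-E^\nu(y_i)\widetilde p_i(y_{i'}).
$$

This function takes the required values on the pair and vanishes at all other points. By (4.11), we have $|b|\le3$ and $|b|\le\kappa r_1+6L\tau_i\lesssim\kappa\tau_{i'}$. Thus $|b|^4\Lambda_{i'}^4\lesssim\kappa M_{i'}$, while $\widetilde\Lambda_i^4\le M_i$. Now (4.12) follows from (4.9) and (4.10).

**Step 5. From values to gradients.** The next identity was suggested by the bound $\operatorname{reg}(I^2)\le2\operatorname{reg}(I)$ for ideals of finite point sets [5, 7]. Define

$$
W=P_\kappa(2-P_0)+\sum_{\nu=0}^{\kappa-1}P_{\kappa-1-\nu}\,(EP_\nu-P_{\nu+1}).
$$

The sum $\sum_{\nu=0}^{\kappa-1}E^{\kappa-1-\nu}(EP_\nu-P_{\nu+1})$ telescopes to $E^\kappa P_0-P_\kappa$. Hence

$$
E^\kappa-W=(E^\kappa-P_\kappa)(1-P_0)+\sum_{\nu=0}^{\kappa-1}\big(E^{\kappa-1-\nu}-P_{\kappa-1-\nu}\big)(EP_\nu-P_{\nu+1}).
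$$

Every term on the right is a product of two functions that vanish at all $y_i$. So $W$ and $E^\kappa$ have the same values and gradients there.

The support of $P_\kappa$ has measure at most $Cm$. The Leibniz rule and Hölder's inequality give

$$
\|W\|_{H^k}\le C\kappa\max_\nu\|P_\nu\|_{W^{k,4}}^2+Cm^{1/4}\|P_\kappa\|_{W^{k,4}} .
$$

By (4.12), the function $w=W/\kappa$ proves (a).

**Step 6. Interpolating gradients with small values.** Let $d=3$. Fix $i$, and put $a=y-y_i$ and $b=\nabla E^\kappa(y_i)/\kappa$, so that $|b|=1$. We construct $w_i$ with gradient $b$ at $y_i$ and gradient zero at all other points.

If $\tau_i>\rho/(100L)$, take $w_i=p_i^2\,b\cdot a$. This function vanishes at all the points, and $\|w_i\|_{C^k}^2\le C\Lambda_i^4\lesssim M_i/\rho$.

Otherwise $y_i$ is tight. Put $e=a_1/r_1$. For a vector $b'$ to be chosen, define

$$
H=\frac{b'e^{\mathsf T}+e\,b'^{\mathsf T}-(b'\cdot e)\,ee^{\mathsf T}}{r_1},\qquad
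w_i=\widetilde p_i^{\,2}\,\big(b\cdot a+\tfrac12a^{\mathsf T}Ha\big).
$$

The matrix $H$ is symmetric and $Ha_1=b'$. The gradient of $w_i$ is correct at all points other than $y_{i'}$. It vanishes at $y_{i'}$ if

$$
b+b'+\big((2b+b')\cdot a_1\big)\frac{\nabla\widetilde p_i(y_{i'})}{\widetilde p_i(y_{i'})}=0 .
$$

By (4.11), this linear equation has a solution with $|b'|\le2$. Then $\|w_i\|_{C^k}^2\le Cr_1^{-2}\widetilde\Lambda_i^4\le CM_i$. The function $w_i$ vanishes at all points except $y_{i'}$, and $|w_i(y_{i'})|\le3r_1\le\rho$.

Each point receives a nonzero value from at most one $w_i$, namely that of its partner. By (4.9) and (4.10), $w=\sum_iw_i$ proves (b). $\square$

### 4.3. Proofs of the lower bounds

**Lemma 4.3** (Hiding a Plane Wave). *There is a constant $c_1>0$ with the following property. Let $X$ be any set of sensors, $0<\ell\le1$, $\kappa\ge2$ and $K=\kappa/\ell$. Suppose that $w\in C_c^\infty(\mathbb R^d)$ satisfies $\|w\|_{H^k}\le c_1\kappa^{s+1}$, and that*

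$$
\nabla w=\nabla E^\kappa/\kappa,\qquad |w-E^\kappa/\kappa|\le\eta
$$

*at every point $x_i/\ell$. Then $\mathcal E_X(\delta)\ge cK^{-s}$ whenever $\delta\ge\eta\ell K^{-s-1}$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$, and put

$$
v=v_1-v_2,\qquad v_1=K^{-s-2}\chi\,e^{\mathrm iKe_1\cdot x},\qquad v_2=\ell K^{-s-1}\chi\,w(\cdot/\ell).
$$

Then $[v_1]\le C$, and (1.3) gives $[v_2]\le C\kappa^{-s-1}\|w\|_{H^k}\le Cc_1$. On the ball $B(Ke_1,1)$ we have $1+|\omega|\ge K$. For small $c_1$, it follows that

$$
\int_{B(Ke_1,1)}|\widehat v|\ge K^{-s-2}\Big(\int_{B(0,1)}|\widehat\chi|-Cc_1\Big)\ge cK^{-s-2}.
$$

The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\Delta v\|_2\ge cK^{-s}$. At the sensors, $|v|+|\nabla v|\le C\eta\ell K^{-s-1}$. So the real and imaginary parts of $v$, multiplied by a small constant, belong to $\mathcal K_X(\delta)$. Apply (1.4) and Lemma 2.1 to the part with the larger Laplacian. $\square$

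We also need two elementary families of functions.

First, let $0<\delta\le1$ and $K=2\delta^{-1/(s+1)}$. A small multiple of the real or imaginary part of $v_1$ gives $v^\delta\in\mathcal K\cap C_c^\infty(\Omega)$ with

$$
\|v^\delta\|_\infty+\|\nabla v^\delta\|_\infty\le\delta,\qquad \|\mathcal Av^\delta\|_2\ge c\,\delta^{s/(s+1)}. \tag{4.13}
$$

Second, we use sums of bumps as in [17]. Place $2m$ disjoint balls $B(o_j,c_2h)$ in $\Omega$. For $\sigma\in\{0,\pm1\}^{2m}$, put

$$
v_\sigma(x)=c\,m^{-1/2}h^{s+2}\sum_j\sigma_j\,\psi\Big(\frac{x-o_j}{c_2h}\Big).
$$

By (1.3), $v_\sigma\in\mathcal K$ if $c$ is small. If at least $m$ of the $\sigma_j$ are nonzero, then (1.4) gives

$$
\|\mathcal Av_\sigma\|_2\ge c\,m^{-1/2-s/d}. \tag{4.14}
$$

*Proof of the lower bound in Theorem 3.1.* At least $m$ of the balls contain no sensor. Taking $\sigma$ to be their indicator proves the case $d\le2$.

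Let $d\ge3$. By (4.13), it suffices to prove $\mathcal E_X(\delta)\gtrsim(\varepsilon\sqrt\rho)^{s/(s+1)}$. Work on the event of Proposition 4.1, with $\ell$ as there. For a large constant $C_2$, take

$$
\kappa=\big\lceil(L^{C_2}m/\rho)^{1/(2s+2)}\big\rceil,\qquad K=\kappa/\ell .
$$

Then

$$
\varepsilon\sqrt\rho\lesssim K^{-s-1}\le L^{-C_2/2}\varepsilon\sqrt\rho .
$$

It remains to verify the hypotheses of Lemma 4.3. There are three cases.

- If $d\ge4$, Proposition 4.1(a) gives $\eta=0$ and $\|w\|_{H^k}^2\le L^Cm\le c_1^2\kappa^{2s+2}$.
- If $d=3$ and $\rho=m^{-1/(2s+1)}$, then $\kappa^{2s+1}\ge L^{C_2/2}m$. Proposition 4.1(a) gives $\eta=0$ and $\|w\|_{H^k}^2\le L^Cm\kappa\le c_1^2\kappa^{2s+2}$.
- If $d=3$ and $\rho>m^{-1/(2s+1)}$, then $\kappa\ge1/\rho$ and $h\varepsilon\rho^{3/2}\le\delta$. Proposition 4.1(b) gives $\eta=2\rho$ and $\|w\|_{H^k}^2\le L^Cm/\rho\le c_1^2\kappa^{2s+2}$. Moreover, $\eta\ell K^{-s-1}\le h\varepsilon\rho^{3/2}\le\delta$.

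In each case, $\mathcal E_X(\delta)\ge cK^{-s}\gtrsim(\varepsilon\sqrt\rho)^{s/(s+1)}$. $\square$

*Proof of Proposition 3.1.* Take $\ell=c_0h$, so that the points $y_i=x_i/\ell$ have mutual distances at least one. Let $w=\sum_i\psi(\cdot-y_i)A_i$, where $A_i$ is the first-order Taylor polynomial of $E^\kappa/\kappa$ at $y_i$. Then $w$ matches all values and gradients, and $\|w\|_{H^k}\le C\sqrt m$. Apply Lemma 4.3 with $\eta=0$ and $\kappa=\lceil Cm^{1/(2s+2)}\rceil$. $\square$

### 4.4. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* **Step 1. Lower bound.** With suitable fixed noise, the solutions $\pm v^\delta$ in (4.13) both produce identically zero data. This gives the term $\delta^{s/(s+1)}$.

For the other term, take $u^\dagger=v_\sigma$ with independent uniform signs, and no noise. Flipping all signs on the balls without sensors preserves the data and the joint law of $(X,\sigma)$. By (4.14), it changes the source by at least $2c\,m^{-1/2-s/d}$. The triangle inequality bounds the average error from below by $c\,m^{-1/2-s/d}$.

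**Step 2. The estimator.** The estimators below have errors bounded by $C$. Their exceptional events have probability smaller than any fixed power of $m^{-1}$, so these events do not affect the rate. All selections are made from compact sets under closed constraints, with the weak-* topology for the noise. They can therefore be made measurably.

If $\delta\ge\varepsilon$, use the consistent reconstruction and (4.7). Now let $\delta<\varepsilon$. We add constraints on correlations, in the spirit of the Dantzig selector [4].

Choose $t_0$ such that $h/t_0$ is dyadic and

$$
t_0\le\max\{h/m,\ \delta^{1/(s+1)}\}<2t_0 .
$$

For $t\in\{t_0,2t_0,\dots,h/2\}$ and $\omega\in\Gamma$, define

$$
I_{t,\omega}(F)=t\int_\Omega e^{\mathrm i\omega\cdot x}(R_t-R_{2t})F\,dx .
$$

Each $I_{t,\omega}$ is integration against a known vector field bounded by $C$.

Let $u_1\in\mathcal K$ be consistent with the first half of the data. By (4.5) for that half, the field $F=z^\delta-\nabla u_1$ satisfies $\|F\|_2\lesssim\varepsilon$ and $\|F\|_\infty\lesssim\sqrt m\,\varepsilon$. Estimate each $I_{t,\omega}(F)$ by a Monte Carlo average over the second half, and add the known number $I_{t,\omega}(\nabla u_1)$. Call the result $\widehat I_{t,\omega}$.

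Condition on the first half. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-L^2}$,

$$
|\widehat I_{t,\omega}-I_{t,\omega}(z^\delta)|\le\eta:=L^C\varepsilon/\sqrt m\qquad\text{for all } t,\omega .
$$

Choose $\widehat u\in\mathcal K$ consistent with all the data, and a field $\widehat\zeta$ with components bounded by $\delta$, such that

$$
|\widehat I_{t,\omega}-I_{t,\omega}(\nabla\widehat u+\widehat\zeta)|\le\eta\qquad\text{for all } t,\omega .
$$

Return $\mathcal A\widehat u$, or zero if no such pair exists. Outside the exceptional events, $(u^\dagger,\zeta)$ is such a pair.

**Step 3. The error.** Put $v=(\widehat u-u^\dagger)/2$ and $\zeta'=(\widehat\zeta-\zeta)/2$. Then $v\in\mathcal K_X(\delta)$ and $|I_{t,\omega}(\nabla v+\zeta')|\le\eta$. By (4.5), $\|\nabla v+\zeta'\|_2\lesssim\varepsilon$.

Let $G_t=(Q_t-Q_{2t})\Delta v=(R_t-R_{2t})\nabla v$. Then

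$$
\|G_t\|_2^2=\big\langle G_t,(R_t-R_{2t})(\nabla v+\zeta')\big\rangle-\big\langle G_t,(R_t-R_{2t})\zeta'\big\rangle .
$$

In the first term, replace $G_t$ by its approximation (4.4), and use $\|G_t\|_{(t)}\le Ct^s$ from (4.2). Since $s\ge1$ and $t\le h$, we obtain

$$
\|G_t\|_2^2\lesssim t^{s-1}(\eta+m^{-5}\varepsilon)+\frac\delta t\|G_t\|_2\lesssim\frac{h^{2s}}m+\frac\delta t\|G_t\|_2 .
$$

Hence $\|G_t\|_2\lesssim h^s/\sqrt m+\delta/t$. Finally,

$$
\Delta v=(\Delta v-Q_{t_0}\Delta v)+\sum_tG_t+Q_h\Delta v .
$$

Using (4.2) and (4.5) once more, we conclude that

$$
\|\mathcal Av\|_2\lesssim t_0^s+\frac\delta{t_0}+\frac{h^s}{\sqrt m}+\frac\varepsilon h\lesssim\delta^{s/(s+1)}+m^{-1/2-s/d}.\qquad\square
$$

*Proof of Corollary 3.1.* Part (ii) follows directly from Theorem 3.2. For (i), the definition of $\rho$ gives

$$
\min\{\varepsilon,\delta/h\}\le\varepsilon\sqrt\rho\le\varepsilon .
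$$

If $\beta\ge2d/(d+2s+2)$, then $\varepsilon\le\delta$. Otherwise, both $\varepsilon$ and $\delta/h$ exceed $\delta$ by a fixed positive power of $1/\delta$. Apply Theorem 3.1. $\square$

## 5. Conclusions and Discussions

For solutions in the unit ball of $\mathcal B^{s+2}$ with $s\ge1$, we have found the optimal exponents for the measurement model of [6], with one exception. The uniform error in dimensions one and two is not determined for all $0<\delta<\varepsilon$. For $\delta\ge\varepsilon$, (4.7) and (4.13) show that it has order $\delta^{s/(s+1)}$ in every dimension, up to logarithms.

We have not tracked the powers of the logarithms or the dependence of the constants on $d$. The reconstructions are convex feasibility problems, and we make no claim about their computational cost. It remains open whether a trained physics-informed network attains the sample sizes of Corollary 3.1.

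## Appendix A. Supplementary Lemmas

The first lemma is a sampling inequality of a type familiar from compressed sensing [14]. Its proof combines Maurey's empirical method [13] with the margin argument of [16]. We state it for random sets because pairs of sensors are not independent.

**Lemma A.1.** *Let $(Y,\mu)$ be a probability space and $0<n\le m$. Let $Z\subset Y$ be a random set of at most $m^2$ points such that*

$$
\Pr(Z\cap A=\emptyset)\le2e^{-n\mu(A)}
$$

*for every measurable $A$. Let $\mathcal D$ be a fixed family of at most $m^C$ real measurable functions bounded by one. With probability at least $1-e^{-2L^2}$, every real combination $G=\sum_{\phi\in\mathcal D}c_\phi\phi$ satisfies*

$$
\|G\|_{L^2(\mu)}\lesssim\max_Z|G|+n^{-1/2}\sum_\phi|c_\phi| .
$$

*A maximum over the empty set is understood as zero.*

*Proof.* Normalize so that $\sum|c_\phi|=1$. For dyadic $\lambda\in[1/m,1]$, put $J=\lceil100L/\lambda^2\rceil$. There are at most $(2|\mathcal D|)^J$ averages $G_J$ of $J$ elements of $\pm\mathcal D$. A union bound gives the following event with the stated probability: for all these $\lambda$ and $G_J$, if the set $\{|G_J|>2\lambda/3\}$ misses $Z$, then its measure is at most $CL^2/(n\lambda^2)$.

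Fix $Z$ in this event, and fix $G$. Form $G_J$ by drawing the functions $\operatorname{sign}(c_\phi)\phi$ independently with probabilities $|c_\phi|$. At each point of $Y$, Hoeffding's inequality gives

$$
\Pr\big(|G_J-G|>\lambda/3\big)\le2e^{-J\lambda^2/18}\le m^{-5}.
$$

So some realization satisfies $|G_J-G|\le\lambda/3$ on all of $Z$, and also outside a set of measure at most $1/m$.

If $\lambda\ge3\max_Z|G|$, then $\{|G_J|>2\lambda/3\}$ misses $Z$ for this realization. Therefore

$$
\mu(|G|>\lambda)\le\frac{CL^2}{n\lambda^2}+\frac1m .
$$

Since $|G|\le1$, summing over the dyadic levels gives $\|G\|_{L^2(\mu)}^2\le C\max_Z|G|^2+CL^3/n$. $\square$

The second lemma is a Janson-type bound, which we prove by Poissonization.

**Lemma A.2.** *Let $0<r\le h$, and let $A\subset\{(x,x')\in\Omega^2:|x-x'|\le r\}$ be measurable. The probability that no pair $(x_i,x_j)$ with $i\ne j$ belongs to $A$ is at most $2e^{-cm^2|A|}$.*

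*Proof.* A randomly shifted grid of cubes with side $2dr$ separates a given pair in $A$ with probability at most $1/2$. Hence some shift satisfies $\sum_D|A\cap D^2|\ge|A|/2$, where $D$ runs over the cubes.

Replace the sample size by an independent Poisson variable $N$ with mean $m/2$. The cubes are then independent, and each contains a bounded expected number of points. So a cube $D$ contains exactly two points, forming a pair in $A$ in some order, with probability at least $cm^2|A\cap D^2|$. The Poisson sample therefore misses $A$ with probability at most $e^{-cm^2|A|/2}$.

This probability is at least $\Pr(N\le m)\ge1/2$ times the probability that $m$ points miss $A$. $\square$
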